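# On Hypoellipticity and Inclusion of Polynomials in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which polynomials belong to the reproducing kernel Hilbert space of the Gaussian kernel on a semialgebraic subset of $\mathbb R^d$. They are the polynomials that agree on the set with a square-integrable rational function whose denominator is hypoelliptic and has no real zeros. In particular, the constants are included if and only if the set lies in the zero set of a hypoelliptic polynomial. The answer is the same for every translation-invariant kernel whose spectral density is bounded, is bounded away from zero near the origin, and decays faster than any exponential. For inverse multiquadric kernels on arbitrary sets we identify a critical lengthscale below which all polynomials are included and above which the non-zero constants are not.

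## 1 Introduction

Suppose that a Gaussian process with an unknown multiple of a polynomial as its mean is observed on a set $\Omega$. The multiple can be estimated consistently if and only if the polynomial does not belong to the reproducing kernel Hilbert space (RKHS) of the covariance kernel on $\Omega$; see Dette and Zhigljavsky (2021) for a discussion. Membership of the RKHS is also the usual hypothesis in the error analysis of kernel methods (Wendland, 2005; Steinwart and Christmann, 2008).

For analytic kernels the general results are negative. Steinwart et al. (2006) and Minh (2010) excluded non-zero constants and polynomials from the Gaussian RKHS on sets with non-empty interior, and Dette and Zhigljavsky (2021) extended this to kernels satisfying a moment determinacy condition. Karvonen (2021) isolated the mechanism on the real line: elements of the RKHS decay at infinity and are determined by their values on any set with an accumulation point. The second property fails in higher dimensions, and so does the conclusion. On a sphere, for instance, the Gaussian RKHS contains every polynomial (Minh et al., 2006). Restrictions of finitely smooth kernels to submanifolds are well understood (Fuselier and Wright, 2012), and low-rank approximation of analytic kernels on varieties has been studied (Altschuler and Parrilo, 2023). However, we know of no criterion that decides the inclusion of a polynomial on a general algebraic curve or surface.

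We prove two results. Theorem 2.3 concerns arbitrary sets. It shows that decay at infinity along the *complex* continuation of $\Omega$ is the only obstruction to the inclusion of constants that is shared by all kernels with a given width of analyticity. This yields a sharp threshold for inverse multiquadrics. The main result, Theorem 2.8, characterises the included polynomials on every semialgebraic set, for the Gaussian kernel and all other entire kernels satisfying (2.6). The set may be singular, reducible or unbounded, and may have any dimension. The answer does not depend on the kernel or its lengthscale, and it is governed by hypoellipticity.

The closest earlier work is in complex analysis. The Gaussian RKHS is a copy of the Bargmann–Fock space, for which sufficient conditions for extension from hypersurfaces are known (Ortega-Cerdà et al., 2006; Pingali and Varolin, 2016). The fundamental principle of Ehrenpreis (1970) applies to all varieties but loses a polynomial factor, which is too much when square-integrability is at stake. Estimates for arbitrary homogeneous ideals underlie the recent proofs of the Arveson–Douglas conjecture (Bruce and Dor-On, 2026; Ding et al., 2026), which we do not use. Our proof borrows the stability of division in flat families from Douady (1966) and the parametrix construction from Hörmander (1983, Section 11.1). The hypoelliptic denominator is built in the spirit of a theorem of Lech (1958).

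## 2 Results

Throughout, $\Omega\subset\mathbb R^d$ is non-empty and

$$K(x,y)=\int_{\mathbb R^d}e^{i(x-y)\cdot\xi}\,w(\xi)\,d\xi$$

for a non-negative, even and integrable *spectral density* $w$. The RKHS $H_K(\mathbb R^d)$ consists of the real-valued functions

$$f(x)=\int e^{ix\cdot\xi}\hat f(\xi)\,d\xi\quad\text{such that}\quad\int\frac{|\hat f(\xi)|^2}{w(\xi)}\,d\xi<\infty,\tag{2.1}$$

where $0/0=0$. The space $H_K(\Omega)$ consists of their restrictions to $\Omega$.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, let $\mathbb B(x,\lambda)$ be the open ball in $\mathbb C^d$ with centre $x$ and radius $\lambda$, and define the tube $T_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$. By the Paley–Wiener theorem (Stein and Weiss, 1971, Section III.2), a function on $\mathbb R^d$ has a holomorphic extension to $T_\rho$ that is square-integrable on every $T_r$, $r<\rho$, if and only if it is in $L^2(\mathbb R^d)$ and

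$$\int|\hat f(\xi)|^2e^{2r|\xi|}\,d\xi<\infty\quad\text{for every }r<\rho.\tag{2.2}$$

Let $D=-i\partial$. A non-zero polynomial $Q$ is *hypoelliptic* if every distribution $u$ with $Q(D)u=0$ is smooth. The following characterisation is contained in Theorems 11.1.1 and 11.1.3 of Hörmander (1983).

**Theorem 2.1** (Hörmander). *Each of the following is equivalent to hypoellipticity of a non-zero polynomial $Q$.*

(a) *For every $\alpha\ne0$ we have $\partial^\alpha Q(x)/Q(x)\to0$ as $|x|\to\infty$ in $\mathbb R^d$.*

(b) *There are $c,C>0$ such that $|\partial^\alpha Q(x)/Q(x)|\le C|x|^{-c|\alpha|}$ for all $\alpha$ and all large $x\in\mathbb R^d$.*

(c) *The set of complex zeros of $Q$ in $T_r$ is bounded for every $r<\infty$.*

### 2.1 General Result

Let $0<\rho\le\infty$. We call $K$ *$\rho$-analytic* if $\int w(\xi)e^{2r|\xi|}\,d\xi<\infty$ for every $r<\rho$. The first lemma is a complex form of the decay property used by Karvonen (2021).

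**Lemma 2.2.** *If $K$ is $\rho$-analytic, then every $f\in H_K(\mathbb R^d)$ extends holomorphically to $T_\rho$, and $f(z)\to0$ as $|z|\to\infty$ in $T_r$ for every $r<\rho$.*

**Proof.** By the Cauchy–Schwarz inequality $\hat f(\xi)e^{r|\xi|}$ is integrable, so the integral in (2.1) defines the extension. The functions $\hat f(\xi)e^{-y\cdot\xi}$, $|y|\le r$, form a compact subset of $L^1(\mathbb R^d)$, on which the Riemann–Lebesgue lemma holds uniformly. ∎

Define the *hull* $\Omega_\rho\subset T_\rho$ as the common zero set of all holomorphic functions on $T_\rho$ that vanish on $\Omega$. Note that $\Omega_r\subset\Omega_\rho\cap T_r$ when $r<\rho$.

**Theorem 2.3.** *For any $\Omega\subset\mathbb R^d$ and $0<\rho\le\infty$ the following are equivalent.*

(a) *$H_K(\Omega)$ contains the constants for some $\rho$-analytic $K$.*

(b) *$\Omega_\rho\cap T_r$ is bounded for every $r<\rho$.*

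(c) *Every function that is holomorphic on $T_\rho$ and real on $\mathbb R^d$ agrees on $\Omega$ with a real-valued function that satisfies (2.2).*

(d) *$H_K(\Omega)$ contains all real polynomials for some $\rho$-analytic $K$.*

**Proof.** If $f\in H_K(\mathbb R^d)$ equals one on $\Omega$, then it equals one on $\Omega_\rho$. Hence (a) implies (b) by Lemma 2.2.

Assume (b) and let $g$ be a function as in (c). The hull is the common zero set of countably many holomorphic functions $h_j$. After these are scaled suitably, $H=\sum_j|h_j|^2$ is smooth and $\log H$ is plurisubharmonic. By (b), there is a smooth $\chi\colon T_\rho\to[0,1]$ that equals one near $\Omega_\rho$ and whose support is bounded in every $T_r$, $r<\rho$. Set

$$\psi=d\cdot\chi\log H+\theta(|\operatorname{Im}z|^2),$$

where $\theta$ is smooth, convex and increasing on $[0,\rho^2)$.

The first term of $\psi$ is plurisubharmonic near $\Omega_\rho$, smooth elsewhere, and zero off the support of $\chi$. Its Levi form is therefore bounded from below on each $T_r$. The Levi form of the second term is at least $\theta'/2$. Thus, if $\theta$ and $\theta'$ are chosen large enough, $\psi-|z|^2$ is plurisubharmonic and $\int_{T_\rho}|g\,\bar\partial\chi|^2e^{-\psi}<\infty$. Since $T_\rho$ is convex, these two conditions guarantee a solution of

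$$\bar\partial u=g\,\bar\partial\chi\quad\text{with}\quad\int_{T_\rho}|u|^2e^{-\psi}<\infty$$

(Hörmander, 1965, Theorem 2.2.1′).

The function $F=\chi g-u$ is holomorphic. It is square-integrable on each $T_r$ because $\psi$ is bounded from above there. Near a point $a\in\Omega_\rho$ the function $u$ is holomorphic and $e^{-\psi(z)}\ge c|z-a|^{-2d}$, which is not integrable. Hence $u(a)=0$. The real part of $F|_{\mathbb R^d}$ therefore has the properties required in (c).

Assume (c), and let $f_1,f_2,\ldots$ be the functions it provides for the monomials. Take positive $r_j\uparrow\rho$ and choose $c_j>0$ so small that $1/w(\xi)=\sum_jc_je^{2r_j|\xi|}$ converges everywhere and $c_j\int|\hat f_i|^2e^{2r_j|\xi|}\,d\xi\le2^{-j}$ for $i\le j$. The kernel with density $w$ is $\rho$-analytic and every $f_i$ satisfies (2.1). This proves (d), which implies (a). ∎

Define the *critical radius* $r_*(\Omega)=\sup\{r>0:\Omega_r\text{ is bounded}\}$, with $\sup\emptyset=0$.

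**Corollary 2.4.** *Suppose that $w$ is bounded away from zero on bounded sets and that $\log w(\xi)/|\xi|\to-2\rho$ as $|\xi|\to\infty$, where $0<\rho<\infty$. If $\rho<r_*(\Omega)$, then $H_K(\Omega)$ contains every entire function that is real on $\mathbb R^d$. If $\rho>r_*(\Omega)$, it contains no non-zero constant.*

**Proof.** In the first case choose $s>\rho$ such that $\Omega_s$ is bounded. Apply Theorem 2.3(c) with $s$ in place of $\rho$ and note that $1/w(\xi)\le C_re^{2r|\xi|}$ for $\rho<r<s$. For the second case, observe that $K$ is $\rho$-analytic. If $1\in H_K(\Omega)$, then $\Omega_r$ is bounded for all $r<\rho$ by Theorem 2.3(b), so that $r_*(\Omega)\ge\rho$. ∎

### 2.2 Analytic Functions on Semialgebraic Sets

For the rest of Section 2 the set $\Omega$ is *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use cell decomposition, the Tarski–Seidenberg theorem, and the polynomial growth at infinity of univariate semialgebraic functions; see Chapter 2 of Bochnak et al. (1998).

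Let $I\subset\mathbb C[z_1,\ldots,z_d]$ be the ideal of polynomials that vanish on $\Omega$, and let $V\subset\mathbb C^d$ be its zero set.

**Lemma 2.5.** *An entire function that vanishes on $\Omega$ vanishes on $V$. A holomorphic function on a ball $\mathbb B$ that vanishes on $V\cap\mathbb B$ is a finite combination of elements of $I$ with coefficients holomorphic on $\mathbb B$.*

**Proof.** The set $\Omega$ is a finite union of connected semialgebraic real analytic manifolds, so for the first claim we may assume that it is one. Then $V$ is irreducible and $\dim_{\mathbb C}V=\dim_{\mathbb R}\Omega$. Being Zariski dense, $\Omega$ contains a regular point of $V$. Near this point it is a totally real submanifold of maximal dimension, so the function vanishes on an open part of $V$. The regular locus of $V$ is connected and dense, and the first claim follows.

Because $I$ is radical, it generates at every point the ideal of holomorphic germs that vanish on $V$ (Serre, 1956, Proposition 4). Cartan's Theorem B now gives the second claim. ∎

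For a polynomial $p$, a point $x\in\mathbb R^d$ and $\lambda>0$ define

$$\|p\|_{x,\lambda}=\sum_\alpha\lambda^{|\alpha|}\frac{|\partial^\alpha p(x)|}{\alpha!}.$$

This norm is submultiplicative and non-decreasing in $\lambda$. The next lemma replaces a local holomorphic extension with a quotient of polynomials. What matters is that the constants do not depend on the ball, although sheets of $V$ may come arbitrarily close to each other at infinity.

**Lemma 2.6.** *For every real polynomial $q$ there are $m\ge\deg q$ and $C\ge1$ with the following property. Let $x\in\mathbb R^d$ and $\lambda,t>0$. Suppose that $F$ is holomorphic on $\mathbb B(x,\lambda)$, equals $q$ on $V\cap\mathbb B(x,\lambda)$, and satisfies $|F|\le t$. Then there are real polynomials $u$ and $p$ of degree at most $m$ such that*

$$p=uq\ \text{ on }\Omega,\qquad u(x)=1,\qquad\|u\|_{x,\lambda}\le C,\tag{2.3}$$

*and $\|p\|_{x,\lambda}\le Ct$.*

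**Proof.** Consider the $\mathbb C[z]$-module $M=\{(u,p)\in\mathbb C[z]^2:p-uq\in I\}$ and its rescalings

$$M_{x,\lambda,t}=\big\{\big(u(x+\lambda\,\cdot),\,t^{-1}p(x+\lambda\,\cdot)\big):(u,p)\in M\big\}.$$

*Step 1: the degree.* The space of elements of $M_{x,\lambda,t}$ of degree at most $k$ has a dimension $\nu(k)$ that is independent of $(x,\lambda,t)$. Let $S=\mathbb C[z_0,\ldots,z_d]$ and let $\mathcal H$ be the set of graded submodules $J\subset S^2$ with $\dim J_k=\nu(k)$ for all $k$. The homogenisation of each $M_{x,\lambda,t}$ belongs to $\mathcal H$.

There are only finitely many monomial modules in $\mathcal H$ (cf. Maclagan, 2001). Indeed, a sequence of distinct ones would have a subsequence that is eventually constant in each degree. The limit is a finitely generated module in $\mathcal H$. It is thus contained in all late members of the subsequence and, by dimension, equal to them, which is impossible.

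The initial module of any $J\in\mathcal H$ with respect to a fixed monomial order is one of these monomial modules. The degrees in a minimal Gröbner basis of $J$ are therefore uniformly bounded, and we can fix $m\ge\deg q$ such that

$$S_kJ_m=J_{m+k}\quad\text{for all }k\ge0\text{ and }J\in\mathcal H.\tag{2.4}$$

*Step 2: a limit.* Suppose that for each $n$ the claim fails with $C=n$ for some $(x_n,\lambda_n,t_n,F_n)$. Put $M_n=M_{x_n,\lambda_n,t_n}$ and

$$G_n=\big(1,\,t_n^{-1}F_n(x_n+\lambda_n\,\cdot)\big),$$

so that $|G_n|\le2$ on $\mathbb B(0,1)$. Since $(1,F_n)=(1,q)+(0,F_n-q)$, Lemma 2.5 shows that $G_n$ is a combination of elements of $M_n$ with coefficients holomorphic on $\mathbb B(0,1)$.

By compactness of Grassmannians we may assume that the homogenisations $J^n$ of $M_n$ converge in every degree. Their limit $J$ belongs to $\mathcal H$. Choose bases of $J^n_m$ that converge to a basis of $J_m$, and write them as columns of $2\times\nu(m)$ matrices $A_n\to A$. Let $B$ be a matrix whose columns are homogeneous generators of $\ker A\subset S^{\nu(m)}$.

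By (2.4), all the maps $A_n$ and $A$ have rank $\nu(m+k)$ on $S_k^{\nu(m)}$, so their kernels converge in each degree. Hence there are matrices $B_n\to B$, with columns of the same degrees as those of $B$, such that $A_nB_n=0$.

Now set $z_0=1$. The columns of $A_n$ generate $M_n$, and those of $B$ generate the kernel of $A$ over $\mathbb C[z]$. They also generate its kernel over the ring $\mathcal O_0$ of holomorphic germs at the origin, because $\mathcal O_0$ is flat over $\mathbb C[z]$ (Serre, 1956).

*Step 3: uniform division.* We use Cartan's theorem on privileged neighbourhoods (Gunning and Rossi, 1965, Section II.D). For a holomorphic matrix $L$, it provides an arbitrarily small neighbourhood $U$ of the origin and a constant $C_0$ with the following property. Every bounded holomorphic vector $G$ on $U$ whose germ lies in the image of $L$ over $\mathcal O_0$ can be written as $G=Lv$, where $v$ is holomorphic on $U$ and $\|v\|\le C_0\|G\|$. Here $\|\cdot\|$ is the supremum norm on $U$. Taking $L=\operatorname{diag}(A,B)$ gives one $U\Subset\mathbb B(0,1)$ that serves both $A$ and $B$.

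Let $\eta_n=\|A_n-A\|+\|B_n-B\|$, which tends to zero. Let $\kappa_n$ be the infimum of $\|v\|$ over the bounded holomorphic solutions of $A_nv=G_n$ on $U$. It is finite by Step 2. Given such a solution $v$, choose $v_1$ with

$$Av_1=Av\quad\text{and}\quad\|v_1\|\le C_0\|Av\|\le C_0(2+\eta_n\|v\|).$$

As $A(v-v_1)=0$, we can write $v-v_1=Bs$ with $\|s\|\le C_0(1+C_0\|A\|)\|v\|$. Then

$$v-B_ns=v_1+(B-B_n)s$$

is another solution, and its norm is at most $2C_0+C_1\eta_n\|v\|$ for a constant $C_1$ independent of $n$. Consequently $\kappa_n\le2C_0+C_1\eta_n\kappa_n$, so that $\kappa_n\le4C_0$ for large $n$.

For such $n$ take a solution with $\|v\|\le5C_0$. The polynomial vector $z\mapsto A_n(z)v(0)$ belongs to $M_n$, has degree at most $m$, and has coefficients bounded independently of $n$. Its first component equals one at the origin. Undoing the rescaling and taking real parts of coefficients gives polynomials $u$ and $p$ as in the claim, with a constant independent of $n$. This is a contradiction. ∎

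The last lemma lets the radius $\lambda$ grow as a power of $|x|$.

**Lemma 2.7.** *Let $\mu\colon\mathbb R^d\times[1,\infty)\to[0,\infty)$ be semialgebraic, bounded by a polynomial, and non-decreasing in its second argument. If $\mu(\cdot,\lambda)\in L^2(\mathbb R^d)$ for every $\lambda$, then $x\mapsto\mu(x,\langle x\rangle^\varepsilon)$ is in $L^2(\mathbb R^d)$ for all sufficiently small $\varepsilon>0$.*

**Proof.** Integrals of semialgebraic functions need not be semialgebraic, so we use a substitute. For a bounded non-negative function $g$ with bounded support in $\mathbb R^k$, define a function on $\mathbb R^{k-1}$ by

$$Wg(x')=\sup_{t>0}\ t\,\big|\{s\in\mathbb R:g(x',s)>t\}\big|\le\int g(x',s)\,ds.$$

By cell decomposition, the lengths of the members of a semialgebraic family of bounded subsets of $\mathbb R$ form a semialgebraic function. Thus $W$ preserves semialgebraic dependence on all variables and parameters.

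For $R\ge4$ let $g_{R,\lambda}$ equal $\mu(\cdot,\lambda)^2$ on the shell $R\le\langle x\rangle<2R$ and zero elsewhere. The function $\omega(R,\lambda)=W^dg_{R,\lambda}$ is semialgebraic. It is at most $\int g_{R,\lambda}$, so it tends to zero as $R\to\infty$ for fixed $\lambda$. Therefore

$$R_0(\lambda)=\sup\big(\{4\}\cup\{R\ge4:\omega(R,\lambda)>1/\lambda\}\big)$$

is finite and semialgebraic, and $R_0(\lambda)<\lambda^b$ for some $b\ge1$ and all large $\lambda$. It follows that

$$\omega(R,R^{1/b})\le R^{-1/b}\quad\text{for all large }R.\tag{2.5}$$

There is $N\ge2d+1$ such that, whenever $\lambda\le R$, each function $g=W^jg_{R,\lambda}$, $0\le j<d$, is bounded by $R^N$. It is also supported in $[-2R,2R]^{d-j}$. Splitting the layer cake formula at $t=R^{-N}$ gives

$$\int g(x',s)\,ds\le4R^{1-N}+2N\log R\cdot Wg(x'),$$

and hence $\int g\le R^{-1}+2N\log R\int Wg$. Applying this $d$ times and using (2.5), we obtain

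$$\int g_{R,R^{1/b}}=O\big((\log R)^dR^{-1/b}\big).$$

If $\varepsilon\le1/(2b)$, then $\langle x\rangle^\varepsilon\le R^{1/b}$ on the shell. Summation over $R=2^j$ completes the proof. ∎

### 2.3 Entire Kernels

We now assume that

$$\inf_{|\xi|\le\eta}w(\xi)>0\ \text{ for some }\eta>0\quad\text{and}\quad\sup_{\xi}w(\xi)e^{a|\xi|}<\infty\ \text{ for every }a>0.\tag{2.6}$$

For a real polynomial $q$ and $n\ge\deg q$ define

$$\delta_n(x,\lambda)=\min\big\{\|p\|_{x,\lambda}:p\text{ is a real polynomial},\ \deg p\le n,\ p=q\text{ on }\Omega\big\}.$$

**Theorem 2.8.** *Let $\Omega\subset\mathbb R^d$ be semialgebraic and let $K$ satisfy (2.6). For a real polynomial $q$ the following are equivalent.*

(a) *$q|_\Omega\in H_K(\Omega)$.*

(b) *For every $\lambda\ge1$ there is a square-integrable function $h_\lambda$ on $\mathbb R^d$ such that, for every $x\in\mathbb R^d$, some holomorphic function on $\mathbb B(x,\lambda)$ equals $q$ on $V\cap\mathbb B(x,\lambda)$ and is bounded by $h_\lambda(x)$.*

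(c) *$\delta_n(\cdot,1)\in L^2(\mathbb R^d)$ for some $n$.*

(d) *There are real polynomials $P$ and $Q$ such that $Q$ is hypoelliptic and has no real zeros, $P/Q\in L^2(\mathbb R^d)$, and $q=P/Q$ on $\Omega$.*

(e) *For every $\eta>0$ the polynomial $q$ agrees on $\Omega$ with a continuous real-valued function in $L^2(\mathbb R^d)$ whose Fourier transform is supported in $\{|\xi|\le\eta\}$.*

*In particular, the polynomials in $H_K(\Omega)$ are the same for all kernels that satisfy (2.6).*

**Proof.** *(a) ⇒ (b).* Let $f\in H_K(\mathbb R^d)$ equal $q$ on $\Omega$. By (2.1) and (2.6) it satisfies (2.2) with $\rho=\infty$, so it is entire and square-integrable on every tube of finite width. By Lemma 2.5 it equals $q$ on $V$. The mean value inequality gives

$$h_\lambda(x):=\sup_{\mathbb B(x,\lambda)}|f|\le C\|f\|_{L^2(\mathbb B(x,\lambda+1))},$$

and the right-hand side is in $L^2(\mathbb R^d)$ by Fubini's theorem.

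*(b) ⇒ (c).* Take $m$ and $C$ from Lemma 2.6. Let $\mu(x,\lambda)$ be the minimum of $\|p\|_{x,\lambda}$ over the pairs $(u,p)$ of real polynomials of degree at most $m$ that satisfy (2.3). This function is semialgebraic and non-decreasing in $\lambda$. It is at most $\|q\|_{x,\lambda}$ because the pair $(1,q)$ is admissible. By Lemma 2.6, $\mu(x,\lambda)\le Ch_\lambda(x)$. Lemma 2.7 therefore gives $\varepsilon>0$ such that $\mu(x,\langle x\rangle^\varepsilon)$ is square-integrable.

Fix $x$, let $(u,p)$ be a minimising pair for $\lambda=\langle x\rangle^\varepsilon$, and put $v=1-u$. Since $v(x)=0$, we have $\|v\|_{x,1}\le C\langle x\rangle^{-\varepsilon}$. As $p=(1-v)q$ on $\Omega$, the polynomial

$$(1+v+\cdots+v^{k-1})\,p+v^kq$$

equals $q$ on $\Omega$. Its degree is at most $n=(k+1)m$. Hence

$$\delta_n(x,1)\le kC^k\mu(x,\langle x\rangle^\varepsilon)+C^k\langle x\rangle^{-k\varepsilon}\|q\|_{x,1},$$

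which is square-integrable when $k\varepsilon\ge d+\deg q$.

*(c) ⇒ (d).* We have $\delta_n(x,\lambda)\le\lambda^n\delta_n(x,1)$ for $\lambda\ge1$, so Lemma 2.7 applies to $\delta_n$. Thus there is an integer $N\ge1$ such that $\delta_n(x,\langle x\rangle^{1/N})$ is square-integrable. In this part of the proof we write $\lambda=\langle x\rangle^{1/N}$, and $C$ denotes constants independent of $x$.

Let $g_1,\ldots,g_b$ be a basis for the real polynomials of degree at most $n$ that vanish on $\Omega$. If $b=0$, then (c) forces $q=0$ and we take $P=0$ and $Q=1$. Otherwise, for a tuple $\sigma=(\alpha_1,\ldots,\alpha_b)$ of multi-indices of order at most $n$, set $|\sigma|=\sum_i|\alpha_i|$ and define

$$D_\sigma=\det\Big(\frac{\partial^{\alpha_i}g_j}{\alpha_i!}\Big)_{i,j=1}^b,\qquad E_\sigma=\det\Big(\frac{\partial^{\alpha_i}g_j}{\alpha_i!}\Big)_{i,j=0}^b,$$

where $\alpha_0=0$ and $g_0=q$. Linear independence of $g_1,\ldots,g_b$ implies that

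$$\Delta(x)=\max_\sigma\lambda^{|\sigma|}|D_\sigma(x)|>0\quad\text{for all }x\in\mathbb R^d.$$

We need three facts about these determinants. First, expansion along the row $i=0$ gives $E_\sigma=qD_\sigma$ on $\Omega$.

Second, $E_\sigma$ does not change if $q$ is replaced with a minimiser in the definition of $\delta_n(x,\lambda)$, because the two differ by a linear combination of $g_1,\ldots,g_b$. It vanishes unless $\alpha_0,\ldots,\alpha_b$ are distinct. Expansion along the column $j=0$ therefore gives

$$\lambda^{|\sigma|}|E_\sigma(x)|\le\delta_n(x,\lambda)\,\Delta(x).\tag{2.7}$$

Third, differentiation row by row expresses $\partial^\beta D_\sigma$ as a fixed linear combination of the $D_\tau$ with $|\tau|=|\sigma|+|\beta|$. Hence

$$\lambda^{|\sigma|}\|D_\sigma\|_{x,\lambda}\le C\Delta(x).\tag{2.8}$$

Now define the polynomials

$$Q(x)=\sum_\sigma(1+|x|^2)^{|\sigma|}D_\sigma(x)^{2N},\qquad P(x)=\sum_\sigma(1+|x|^2)^{|\sigma|}D_\sigma(x)^{2N-1}E_\sigma(x).$$

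By the first fact, $P=qQ$ on $\Omega$. Because $1+|x|^2=\lambda^{2N}$, we have $Q(x)\ge\Delta(x)^{2N}>0$, and (2.7) yields $|P(x)|\le C\delta_n(x,\lambda)Q(x)$. Thus $P/Q\in L^2(\mathbb R^d)$.

Finally, $\lambda\le\langle x\rangle$ implies $\|1+|\cdot|^2\|_{x,\lambda}\le C\lambda^{2N}$. Submultiplicativity and (2.8) give $\|Q\|_{x,\lambda}\le C\Delta(x)^{2N}\le CQ(x)$. In other words,

$$|\partial^\alpha Q(x)|\le C\langle x\rangle^{-|\alpha|/N}Q(x),$$

and $Q$ is hypoelliptic by Theorem 2.1.

*(d) ⇒ (e).* Some derivative of $Q$, possibly of order zero, is a non-zero constant. Theorem 2.1 therefore shows that $1/Q$ is bounded and that $|\partial^\alpha(1/Q)(x)|\le C_\alpha\langle x\rangle^{-c|\alpha|}$ for some $c>0$.

Let $\phi$ be a real Schwartz function with integral one whose Fourier transform is supported in $\{|\xi|\le\eta\}$ and is constant near the origin. All moments of $\phi$ of positive order vanish. Put $G=\phi*(1/Q)$. Since $\langle x-sy\rangle^{-1}\le\sqrt2\,\langle y\rangle/\langle x\rangle$ for $0\le s\le1$, the function $y\mapsto1/Q(x-y)$ differs from its Taylor polynomial of degree $k-1$ by at most $C_k\langle y\rangle^{k+ck}\langle x\rangle^{-ck}$. Integration against $\phi$ gives

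$$G(x)-1/Q(x)=O(\langle x\rangle^{-ck})\quad\text{for every }k.$$

The function $f=q+(P-qQ)G$ equals $q$ on $\Omega$. Its distributional Fourier transform is supported in $\{|\xi|\le\eta\}$, because multiplication by a polynomial does not enlarge this support. Moreover,

$$f-P/Q=(P-qQ)(G-1/Q)$$

decays faster than any power of $|x|$. Hence $f\in L^2(\mathbb R^d)$.

*(e) ⇒ (a).* With $\eta$ as in (2.6), the function in (e) satisfies (2.1). ∎

**Corollary 2.9.** *Let $\Omega$ be semialgebraic and let $K$ satisfy (2.6). The following are equivalent.*

(a) *$H_K(\Omega)$ contains the constants.*

(b) *$\Omega$ is contained in the zero set of a hypoelliptic polynomial.*

(c) *$V\cap T_r$ is bounded for every $r<\infty$.*

(d) *$H_K(\Omega)$ contains all real polynomials.*

*If $V$ is the zero set of a single non-zero polynomial, these conditions hold if and only if that polynomial is hypoelliptic.*

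**Proof.** Assume (a) and take $P$ and $Q$ from Theorem 2.8(d) for $q=1$. As $|x|\to\infty$, we have $Q(x+y)/Q(x)\to1$ uniformly for real $|y|\le1$. By equivalence of norms on polynomials of bounded degree, for every $\alpha$ and large $|x|$,

$$\Big|\frac{\partial^\alpha P(x)}{Q(x)}\Big|^2\le C\int_{|y|\le1}\Big|\frac{P(x+y)}{Q(x+y)}\Big|^2dy,$$

and the right-hand side tends to zero. Thus $Q-P$ is hypoelliptic. It vanishes on $\Omega$, which proves (b).

Theorem 2.1 shows that (b) implies (c). If (c) holds, then $\mathbb B(x,\lambda)$ misses $V$ for all large $|x|$. Every $q$ then satisfies Theorem 2.8(b): use the zero function on these balls and $q$ itself on the others. This proves (d), which implies (a). The last claim follows from Theorem 2.1(c). ∎

The equivalence of (b) and (c), which does not involve a kernel, is due to Lech (1958) and Hörmander (1958).

The characterisation of Aronszajn (1950), on which the argument of Karvonen (2021) rests, explains why differential equations appear. It says that $q|_\Omega\in H_K(\Omega)$ if and only if there is $C$ such that

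$$|q(D)u(0)|^2\le C\int|u(\xi)|^2w(\xi)\,d\xi$$

for all finite sums $u(\xi)=\sum_ja_je^{ix_j\cdot\xi}$ with $x_j\in\Omega$. These sums solve the system $g(D)u=0$, $g\in I$. Inclusion is therefore an interior regularity estimate for this system.

Theorem 2.8 also covers every semialgebraic function on $\Omega$, such as a spline, a rational function or a ReLU network. Suppose that such a function has an entire extension $F$. By Lemma 2.5, the Zariski closure of its graph lies in the graph of $F$. The projection of this closure to $\mathbb C^d$ is closed and constructible, hence algebraic, and so equals $V$. Thus $F|_V$ is a holomorphic function with an algebraic graph, which makes it a polynomial (Serre, 1956, Proposition 8).

## 3 Examples

The Gaussian kernel

$$K(x,y)=\exp\Big(-\frac{|x-y|^2}{2\ell^2}\Big)$$

satisfies (2.6) for every lengthscale $\ell>0$, as do its anisotropic versions and products of sinc kernels. The inverse multiquadric

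$$K(x,y)=\Big(1+\frac{|x-y|^2}{\ell^2}\Big)^{-\beta},\qquad\beta>0,$$

has spectral density proportional to $|\xi|^{\beta-d/2}\mathcal K_{d/2-\beta}(\ell|\xi|)$, where $\mathcal K_\nu$ is the modified Bessel function (Wendland, 2005, Theorem 8.15). Corollary 2.4 applies with $\rho=\ell/2$, so the critical lengthscale is $2r_*(\Omega)$. We do not decide what happens at the critical lengthscale, or which non-constant polynomials are included above it.

**Two perturbations of the circle.** Let $\varepsilon>0$. The polynomial $x_1^2+x_2^2+\varepsilon x_2^4-1$ is hypoelliptic by Theorem 2.1(a), so the Gaussian RKHS on its real zero set contains all polynomials. Consider instead the compact curve

$$\Omega=\{x\in\mathbb R^2:x_1^2+x_2^2+\varepsilon x_1^2x_2^2=1\}.$$

Here $V$ is the smooth irreducible curve $(1+\varepsilon z_1^2)(1+\varepsilon z_2^2)=1+\varepsilon$. If $r<\varepsilon^{-1/2}$, both factors have modulus at least $1-\varepsilon r^2$ on $T_r$, so $V\cap T_r$ is bounded. If $r\ge\varepsilon^{-1/2}$, the path

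$$t\mapsto\Big(t,\ i\sqrt{(t^2-1)/(1+\varepsilon t^2)}\Big),\qquad t\ge1,$$

leads from $\Omega$ to infinity within $V\cap T_r$. It lies in $\Omega_r$ by the identity theorem. Hence $r_*(\Omega)=\varepsilon^{-1/2}$. The inverse multiquadric RKHS thus contains all polynomials if $\ell<2/\sqrt\varepsilon$ and no non-zero constants if $\ell>2/\sqrt\varepsilon$.

The Gaussian RKHS on this curve contains no non-zero polynomial function, whatever the lengthscale. Indeed, by symmetry each of the four ends of $V$ contains a path like the one above. An included polynomial is meromorphic at each end and tends to zero along the path by Lemmas 2.2 and 2.5. It therefore vanishes at every end, and hence on $V$ by the maximum principle.

**Partial inclusion.** Let $\Omega$ be a non-degenerate arc of the cubic $x_1^3+x_2^3=1$ and let $K$ satisfy (2.6). The polynomials $1$, $x_1$ and $x_2$ are excluded, as they do not decay along the real curve. However, with $E=x_1^2-x_1x_2+x_2^2$ we have

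$$x_1+x_2=\frac{x_1+x_2+E}{1+E^2}\quad\text{on }\Omega,$$

so $x_1+x_2$ is included by Theorem 2.8(d).

The polynomial $x_1(x_1+x_2)$ is included by Theorem 2.8(b). It equals $z_1/E(z)$ on $V$, this quotient is $O(1/|x|)$ on $\mathbb B(x,\lambda)$, and for large $|x|$ the ball meets $V$ only if $|x_1+x_2|\le2\lambda+1$. This polynomial decays exactly like $1/|x|$ along the real curve, whereas a square-integrable rational function on $\mathbb R^2$ with an elliptic denominator is $O(|x|^{-2})$. Hypoellipticity in Theorem 2.8(d) therefore cannot be replaced with ellipticity.

**Analytic manifolds.** Let $\Omega$ be a compact real analytic submanifold of $\mathbb R^d$ without boundary. For small $r$, the part of its local complexification that lies in $T_r$ is a bounded closed analytic subset of $T_r$. By Cartan's theorems it is a common zero set of holomorphic functions, so $r_*(\Omega)>0$. Every inverse multiquadric with a sufficiently small lengthscale thus includes all polynomials on $\Omega$.

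For such manifolds the answer for the Gaussian kernel can depend on the lengthscale, so the independence of the kernel in Theorem 2.8 requires some assumption like semialgebraicity. Take the convex analytic curve

$$\Omega=\{x\in\mathbb R^2:e^{|x|^2}=2+x_1\}.$$

The function $(2+x_1)e^{-|x|^2}$ equals one on $\Omega$ and satisfies (2.1) when $\ell<1$. The constants are then included.

Conversely, suppose that $f\in H_K(\mathbb R^2)$ equals one on $\Omega$. The complex curve $z^2=t-(e^t-2)^2$ is irreducible, because its right-hand side changes sign on $\mathbb R$ and so has a zero of odd order. The map $(t,z)\mapsto(e^t-2,z)$ sends its real points into $\Omega$, so $f(e^t-2,z)=1$ on the whole curve. Taking $t=2\pi ik$ for $k\in\mathbb Z$ shows that $f(-1,\cdot)-1$ has at least $(2/\pi+o(1))r^2$ zeros in the disc of radius $r$. This function is not identically zero by Lemma 2.2, and (2.1) bounds it by a multiple of $\exp(|\operatorname{Im}z|^2/\ell^2)$. Jensen's formula gives $1/\pi\le1/(2\ell^2)$. The constants are therefore excluded when $\ell>\sqrt{\pi/2}$.
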